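# A SHORT PROOF OF THE EXPONENTIAL RISK BOUND FOR PRIVATE LEARNING UNDER INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise-Decay DP-GD is private gradient descent in which the clipping threshold and the Gaussian noise shrink at a common geometric rate. Anonymous (2026) showed that on interpolating problems with $n$ samples and $p$ parameters it reaches empirical risk $\exp(-\tilde\Theta(n^2\epsilon^2/p))$ with high probability. We give a shorter, self-contained proof, with the same hyperparameters, prefactors and failure probabilities. Splitting the noise along and across the gradient and completing a square removes the cross term between gradient and noise before any probability is used. What remains is a linear recursion driven by one weighted sum of squared Gaussians, which Markov's inequality controls. We first treat strongly convex and Polyak–Łojasiewicz (PL) losses. The same split then gives the results for over-parameterized neural networks and for stochastic training.

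## 1 INTRODUCTION

Differentially private gradient descent (DP-GD) protects training records by clipping each sample's gradient and adding Gaussian noise proportional to the clipping threshold (Abadi et al., 2016). For strongly convex losses, the classical price of privacy is an excess empirical risk of $\tilde{\mathcal O}(p/(n^2\epsilon^2))$ (Bassily et al., 2014). When the model fits the data exactly, all sample gradients vanish at a solution, so the threshold and the noise can be reduced during training. Anonymous (2026), which we call the *source paper*, proves that a geometric schedule makes the risk exponentially small. Its main result is its Theorem 3.6, which its Theorems 4.4 and 5.3 extend to neural networks and to mini-batches.

The source paper's proof is the only earlier one that we know. It shows by induction that the loss stays below a shrinking envelope, under which nothing is clipped. Each step produces two random terms: the squared norm of the noise, and the inner product of the noise with the gradient. The first is bounded by Gaussian concentration for Lipschitz functions. The second needs another tail bound and an upper bound on the gradient. The two errors are then balanced against the contraction.

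In this paper, we keep the envelope and replace the analysis of a step by one deterministic inequality. If $\mathbf g=\nabla\mathcal L(\mathbf w)$, the loss is $\beta$-smooth and $\eta\le1/\beta$, then

$$\mathcal L(\mathbf w-\eta(\mathbf g+\xi))\le\mathcal L(\mathbf w)-\frac\eta2\|\mathbf g\|^2+\frac\eta2\left(\|\xi_\parallel\|^2+\beta\eta\|\xi_\perp\|^2\right),$$

where $\xi_\parallel$ and $\xi_\perp$ are the components of $\xi$ along and across $\mathbf g$. Only one coordinate of the noise has full weight. The others have weight $\beta\eta$, which offsets the dimension at the prescribed learning rate. For isotropic Gaussian noise, the law of the last term does not depend on $\mathbf g$.

**Table 1:** Ingredients of the two proofs of the main theorem.

| Ingredient | Anonymous (2026) | This work |
|---|---|---|
| Random quantities per step | Two | One |
| Probabilistic tools | Borell–TIS inequality, Gaussian tail bound | Markov's inequality, one scalar Gaussian integral |
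| Bound on the gradient norm by $\sqrt{2\beta\mathcal L}$ | Needed | Not needed |
| Recursion for the loss | Contains $\sqrt{\mathcal L}$; two error terms | Linear; one error term |
| PL implies quadratic growth | Cited | Proved in one paragraph |

Our contributions are the following.

- We prove the main theorem from first principles, under strong convexity, generalized strong convexity or the PL condition. Appendix A contains the whole proof.
- We make the admissible number of iterations explicit. The argument covers every run length allowed by the source paper's proof, and for small learning rates it allows runs longer by a factor of order $\beta/\mu$.
- We derive both extensions from the same lemmas, again without quoting any concentration or growth theorem.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathcal B_R(\mathbf w)$ for the open ball. As in the source paper, $\tilde\Theta$ hides polylogarithmic factors and the constants $\beta,\mu,\theta$ of the loss.

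**Organization.** Section 2 fixes the setting. Section 3 states the lemmas and the main theorem. Sections 4 and 5 treat neural networks and stochastic training. The proofs are in Appendices A–C.

### 1.1 Related Work

**Private Optimization under Interpolation.** Asi et al. (2022) obtained near-exponential population rates for convex interpolating problems with quadratic growth. They shrink the Lipschitz constant between epochs, using the observation recorded in (3) below. Brown et al. (2024) analyze DP-GD for linear regression by showing that clipping is unlikely to occur. The algorithm studied here, its hyperparameters, the risk bounds and the induction on an envelope are all due to Anonymous (2026).

**Gradient Descent with Errors.** The displayed inequality with $\|\xi\|^2$ in the last parentheses is standard; see Friedlander & Schmidt (2012) or Kim et al. (2021) for $\eta=1/\beta$. That version closes the induction only for runs of length $\tilde{\mathcal O}(n^2\epsilon^2/p)$, whereas the theorem concerns $\tilde\Theta(n^2\epsilon^2)$ steps. High-probability analyses with small steps commonly bound the cross term and the squared noise separately (Jin et al., 2019; Madden et al., 2020), as the source paper does.

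**Borrowed Tools.** That PL implies quadratic growth is well known (Karimi et al., 2016; see Karimi et al., 2026, for its history). Our proof of it is the variational argument of Ekeland (1974) and Ioffe (2000). Our noise bound is a crude form of the Chernoff bound for weighted chi-square variables (Laurent & Massart, 2000). The noiseless contraction under the Aiming condition is from Liu et al. (2023), and the hyperbolic cosine argument of Appendix C is from Pinelis (1994). Our contribution is to reduce each noisy step to a single weighted quadratic form.

## 2 BACKGROUND

The empirical risk is $\mathcal L=\frac1n\sum_{i=1}^n\ell_i$.

**Assumption 2.1** (Smoothness and Interpolation). Each $\ell_i:\mathbb R^p\to[0,\infty)$ has a $\beta$-Lipschitz gradient, and $\mathcal S=\{\mathbf w:\mathcal L(\mathbf w)=0\}$ is nonempty.

This assumption is in force throughout. The domain is $\mathbb R^p$, as in the source paper's proofs. We write $d(\mathbf w)=\operatorname{dist}(\mathbf w,\mathcal S)$, and $\bar{\mathbf w}$ for a point of $\mathcal S$ nearest to $\mathbf w$. Smoothness gives the usual bound

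$$\mathcal L(\mathbf w+\mathbf h)\le\mathcal L(\mathbf w)+\langle\nabla\mathcal L(\mathbf w),\mathbf h\rangle+\tfrac\beta2\|\mathbf h\|^2.\tag{1}$$

Every $\ell_i$ is minimized at $\bar{\mathbf w}$, so $\nabla\ell_i(\bar{\mathbf w})=0$. Hence

$$\mathcal L(\mathbf w)\le\tfrac\beta2d(\mathbf w)^2,\tag{2}$$

$$\|\nabla\ell_i(\mathbf w)\|\le\beta\,d(\mathbf w)\quad\text{for all }i\in[n].\tag{3}$$

**Noise-Decay DP-GD (ND-DP-GD)** takes a decay rate $q\in(0,1)$ and sets $C_t=q^tC_0$. For $t=0,\dots,T-1$, it updates

$$\mathbf w_{t+1}=\mathbf w_t-\eta\Big(\frac1n\sum_{i=1}^n\tilde g_i^{(t)}+\xi_t\Big),\qquad\tilde g_i^{(t)}=\frac{\nabla\ell_i(\mathbf w_t)}{\max\{1,\|\nabla\ell_i(\mathbf w_t)\|/C_t\}},\qquad\xi_t=\tau C_t\mathbf z_t.\tag{4}$$

Here $\tau=\sigma/n$, and the $\mathbf z_t\sim\mathcal N(0,\boldsymbol I_p)$ are independent.

Fix $\epsilon>0$ and $\delta,\delta_c\in(0,1)$, and put

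$$\Lambda=\ln(2T/\delta_c),\qquad k=\sqrt p+\sqrt{2\Lambda},\qquad K=\sigma k.$$

Let $L_0$ be any number with $L_0\ge\mathcal L(\mathbf w_0)>0$. The source paper's statements correspond to $L_0=\mathcal L(\mathbf w_0)$. If that value is zero, then its $C_0$ is zero and the iterates do not move.

*Remark 2.2* (Privacy). Privacy is a separate and standard matter. We recall three facts about zero-concentrated differential privacy (zCDP) from Bun & Steinke (2016):

- A Gaussian mechanism with sensitivity $\Delta$ and standard deviation $s$ is $\Delta^2/(2s^2)$-zCDP.
- These parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

For (4) they give $\rho=2T/\sigma^2$. Thus $\sigma=\sqrt{32T\ln(1/\delta)}/\epsilon$ yields $(\epsilon,\delta)$-DP whenever $\epsilon\le8\ln(1/\delta)$. The hyperparameters must not depend on the private data, which is why we allow a public upper bound $L_0$.

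## 3 EXPONENTIAL EMPIRICAL RISK IN CLASSICAL SETTINGS

### 3.1 Splitting the Noise

Given $\mathbf v\in\mathbb R^p$, write $\xi=\xi_\parallel+\xi_\perp$, where $\xi_\parallel$ is the orthogonal projection of $\xi$ onto the line spanned by $\mathbf v$. If $\mathbf v=0$, use the first coordinate axis. For $\lambda\in(0,1]$, define

$$Q_\lambda(\mathbf v,\xi)=\|\xi_\parallel\|^2+\lambda\|\xi_\perp\|^2.$$

The first lemma shows that this is the entire cost of a perturbation. The second bounds that cost for Gaussian noise.

**Lemma 3.1** (Descent without a Cross Term). *Let $0<\eta\le1/\beta$ and $\mathbf g=\nabla\mathcal L(\mathbf w)$. For every $\xi\in\mathbb R^p$,*

$$\mathcal L(\mathbf w-\eta(\mathbf g+\xi))\le\mathcal L(\mathbf w)-\tfrac\eta2\|\mathbf g\|^2+\tfrac\eta2Q_{\beta\eta}(\mathbf g,\xi).$$

**Lemma 3.2** (Noise Bound). *Let $\mathbf v$ be fixed and $\mathbf z\sim\mathcal N(0,\boldsymbol I_p)$. For every $A>0$,*

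$$\mathbb P\big(Q_\lambda(\mathbf v,\mathbf z)>A\big)\le2\exp\big(\tfrac59\lambda p-\tfrac13A\big).\tag{5}$$

*In particular, this probability is at most $\delta_c/T$ if $\lambda p\le A/2$ and $A\ge18\Lambda$.*

The third lemma turns a small loss into a small distance, which by (3) prevents clipping.

**Lemma 3.3** (Quadratic Growth). *Let $a>0$ and $\rho\in(0,\infty]$. If $\|\nabla\mathcal L\|^2\ge4a\mathcal L$ on $\mathcal B_\rho(\mathbf w)$, then $\mathcal L(\mathbf w)\ge a\min\{\rho,d(\mathbf w)\}^2$.*

The three lemmas are proved in Appendix A.1.

### 3.2 Exponential Empirical Risk Bound

**Assumption 3.4** (PL Condition). For some $\mu>0$, we have $\|\nabla\mathcal L\|^2\ge2\mu\mathcal L$ on $\mathbb R^p$.

This covers $\mu$-strong convexity. It also covers the source paper's generalized strong convexity, which imposes the strong convexity inequality in directions orthogonal to an affine set $\mathcal S$. In either case, that inequality between $\mathbf w$ and $\bar{\mathbf w}$ gives

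$$\mathcal L(\mathbf w)\le\|\nabla\mathcal L(\mathbf w)\|\,d(\mathbf w)-\tfrac\mu2d(\mathbf w)^2\le\tfrac1{2\mu}\|\nabla\mathcal L(\mathbf w)\|^2.$$

**Theorem 3.5** (Empirical Risk of ND-DP-GD; Theorem 3.6 of Anonymous, 2026). *Under Assumptions 2.1 and 3.4, run ND-DP-GD with*

$$\sigma=\frac{\sqrt{32T\ln(1/\delta)}}\epsilon,\quad C_0=\beta\sqrt{\frac{2L_0}\mu},\quad q=\sqrt{1-\frac{\mu\eta}2},\quad\eta=\min\Big\{\frac1\beta,\frac{\mu^2n^2}{4\beta^3K^2}\Big\},$$

*for any number of steps $T\ge1$ satisfying*

$$T\ln(2T/\delta_c)\le\frac{\mu^2n^2\epsilon^2}{1152\,\beta^2\ln(1/\delta)}.\tag{6}$$

*With probability at least $1-\delta_c$, no gradient is clipped and $\mathcal L(\mathbf w_t)\le q^{2t}L_0$ for all $t\le T$. The largest such $T$ is $\tilde\Theta(n^2\epsilon^2)$, and for $T$ of this order,*

$$\mathcal L(\mathbf w_T)\le\exp\Big(-\tilde\Theta\Big(\frac{n^2\epsilon^2}p\Big)\Big)L_0.\tag{7}$$

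The proof is in Appendix A.2.

*Remark 3.6* (Run Length). The source paper's statement leaves the factors in $T=\tilde\Theta(n^2\epsilon^2)$ unspecified. Put $A=\mu^2/(2\beta^2\tau^2)$ and $\lambda=\beta\eta$. The cross-term constraint in its Appendix C.2 is

$$A\ge64\,(\beta/\mu)(1-\lambda)^2\ln(4T/\delta_c),$$

while (6) says $A\ge18\Lambda$. For $\lambda\le1/2$ we therefore gain a factor of order $\beta/\mu$.

Theorem 3.5 also holds, for every $\lambda$, with the source paper's constraint in place of (6). Indeed, the choice of $\eta$ gives $\lambda(p+2\Lambda)\le\lambda k^2\le A/2$. The exponent in (5) is then at most $-(A+20\lambda\Lambda)/18$. This is at most $-\Lambda$, because $\mu\le\beta$ and $64(1-\lambda)^2+20\lambda\ge18$. The proof uses (6) only to bound this exponent.

## 4 EMPIRICAL RISK FOR OVER-PARAMETERIZED NEURAL NETWORKS

For wide networks, the source paper assumes two local conditions, which come from Liu et al. (2022; 2023).

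**Assumption 4.1** (PL\* and Aiming). There are $\mu,\theta>0$ such that every $\mathbf w\in\mathcal B_R(\mathbf w_0)$ satisfies

$$\|\nabla\mathcal L(\mathbf w)\|^2\ge\mu\mathcal L(\mathbf w),\qquad\langle\nabla\mathcal L(\mathbf w),\mathbf w-\bar{\mathbf w}\rangle\ge\theta\mathcal L(\mathbf w).$$

The quantity to track is now the distance to $\mathcal S$. The same quadratic form measures the effect of noise on it.

**Lemma 4.2** (Distance without a Cross Term). *If $\lambda\in(0,1]$ and $\|\mathbf v\|\le(1-\lambda)r$, then for every $\xi$,*

$$\|\mathbf v-\xi\|^2\le(1-\lambda)r^2+Q_\lambda(\mathbf v,\xi)/\lambda,\qquad\|\xi\|^2\le Q_\lambda(\mathbf v,\xi)/\lambda.$$

In this section and the next, set

$$\alpha=\frac\mu4,\quad\gamma=\eta(\theta-\beta\eta)\alpha,\quad\nu=\frac\gamma{\beta\eta},\quad C_0=\beta\sqrt{\frac{2L_0}\alpha},\quad q=\sqrt{1-\frac\gamma2}.\tag{8}$$

As always, the algorithm requires $q\in(0,1)$. The learning rate will be at most $\theta/(2\beta)$, so $\theta\alpha/(2\beta)\le\nu\le\theta\alpha/\beta$. Thus $\nu$ is of constant order, and it plays the role of $\mu/\beta$ in (6).

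**Theorem 4.3** (Empirical Risk on NNs; Theorem 4.4 of Anonymous, 2026). *Under Assumptions 2.1 and 4.1, run ND-DP-GD with (8) and*

$$\sigma=\frac{\sqrt{32T\ln(1/\delta)}}\epsilon,\qquad\eta=\min\Big\{\frac\theta{2\beta},\frac{\theta\alpha n^2}{8\beta^2K^2}\Big\}.$$

*Suppose that*

$$R\ge\frac{2\eta C_0}{1-q}\Big(1+\frac Kn\Big),\qquad T\ln(2T/\delta_c)\le\frac{\nu^2n^2\epsilon^2}{1152\ln(1/\delta)}.$$

*With probability at least $1-\delta_c$, we have $\mathcal L(\mathbf w_t)\le\frac\beta\alpha q^{2t}L_0$ for all $t\le T$. For $T=\tilde\Theta(n^2\epsilon^2)$, this gives*

$$\mathcal L(\mathbf w_T)\le\frac\beta\alpha\exp\Big(-\tilde\Theta\Big(\frac{n^2\epsilon^2}p\Big)\Big)L_0.\tag{9}$$

The lemma and the theorem are proved in Appendix B.

## 5 EXTENSION TO STOCHASTIC TRAINING

At each step, ND-DP-SGD includes each sample independently with probability $B_s/n$. In (4), the average becomes $B_s^{-1}$ times the sum over the batch, and $\tau$ becomes $\sigma/B_s$. One further estimate is needed.

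**Lemma 5.1** (Sampling Error). *Let $\mathbf g_1,\dots,\mathbf g_n$ have norm at most $C$, and let $I_1,\dots,I_n$ be independent Bernoulli variables with mean $B_s/n$. Put $\mathbf e=B_s^{-1}\sum_i(I_i-B_s/n)\mathbf g_i$. For $0<x\le1$,*

$$\mathbb P(\|\mathbf e\|>xC)\le2\exp(-x^2B_s/4).$$

**Theorem 5.2** (Empirical Risk of ND-DP-SGD; Theorem 5.3 of Anonymous, 2026). *Under Assumptions 2.1 and 4.1, run ND-DP-SGD with (8) and*

$$\sigma=\frac{B_s\sqrt{18(e-1)T\ln(1/\delta)}}{n\epsilon},\qquad\eta=\min\Big\{\frac\theta{2\beta},\frac{\theta\alpha B_s^2}{16\beta^2K^2}\Big\}.$$

*Let $\delta_s\in(0,1)$, and suppose that*

$$R\ge\frac{2\eta C_0}{1-q}\Big(1+\frac K{B_s}\Big),\quad B_s\ge\frac{64\ln(2T/\delta_s)}{\nu^2},\quad T\ln(2T/\delta_c)\le\frac{\nu^2n^2\epsilon^2}{1728(e-1)\ln(1/\delta)}.$$

*Then the bounds of Theorem 4.3 hold with probability at least $1-\delta_c-\delta_s$.*

The lemma and the theorem are proved in Appendix C.

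*Remark 5.3.* The source paper's radius contains an additional nonnegative term $K_{SGD}$, which we do not need. Our conditions on $T$ and $B_s$ in Theorems 4.3 and 5.2 follow from those imposed in its Appendices F.1 and H.3, since $\gamma\le1/2$ (shown below).

## 6 CONCLUSION

The exponential risk bound for ND-DP-GD follows from quadratic growth, a completed square and Markov's inequality. A single weighted quadratic form in the noise controls the loss in the classical setting. In the local setting, the same form controls both the distance to the solutions and the length of each step.

**Limitations and future work.** We simplify the proof and do not improve the rate $n^2\epsilon^2/p$. We do not revisit the privacy accounting under subsampling, or the widths at which networks satisfy Assumption 4.1. Lemma 3.2 relies on rotation invariance and fresh noise at each step, so correlated noise would require a different estimate.

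## A PROOF OF THEOREM 3.5

### A.1 The Three Lemmas

*Proof of Lemma 3.1.* Put $\mathbf u=\mathbf g+\xi_\parallel$. Both $\mathbf g$ and $\mathbf u$ are orthogonal to $\xi_\perp$. By (1) and $\beta\eta\le1$, the loss increases by at most

$$\tfrac\eta2\big(-2\langle\mathbf g,\mathbf u\rangle+\beta\eta\|\mathbf u\|^2+\beta\eta\|\xi_\perp\|^2\big)\le\tfrac\eta2\big(\|\mathbf u-\mathbf g\|^2-\|\mathbf g\|^2+\beta\eta\|\xi_\perp\|^2\big).$$

Since $\mathbf u-\mathbf g=\xi_\parallel$, this is the claim. □

*Proof of Lemma 3.2.* By rotation invariance, $Q=Q_\lambda(\mathbf v,\mathbf z)$ has the law of $z_1^2+\lambda(z_2^2+\dots+z_p^2)$, with independent standard Gaussians $z_j$. For $x\in[0,1]$, convexity gives $3^{-x}\le1-2x/3$, so

$$\mathbb E\,e^{xz_j^2/3}=(1-2x/3)^{-1/2}\le3^{x/2}.$$

Hence $\mathbb E\,e^{Q/3}\le3^{(1+\lambda p)/2}\le2e^{5\lambda p/9}$, and Markov's inequality gives (5). Under the two extra conditions, the right side of (5) is at most $2e^{-A/18}\le2e^{-\Lambda}=\delta_c/T$. □

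*Proof of Lemma 3.3.* Fix $0<c<\sqrt a$, and let $\mathbf x$ minimize the continuous, coercive function $\sqrt{\mathcal L(\mathbf x)}+c\|\mathbf x-\mathbf w\|$. Suppose that $\|\mathbf x-\mathbf w\|<\min\{\rho,d(\mathbf w)\}$. Then $\mathcal L(\mathbf x)>0$, and $\sqrt{\mathcal L}$ has a gradient of norm at least $\sqrt a>c$ at $\mathbf x$. A short step against this gradient would lower the function, a contradiction. Comparing the values at $\mathbf x$ and $\mathbf w$ now gives

$$c\min\{\rho,d(\mathbf w)\}\le c\|\mathbf x-\mathbf w\|\le\sqrt{\mathcal L(\mathbf w)}.$$

Let $c\uparrow\sqrt a$. □

### A.2 Exponential Convergence

*Proof of Theorem 3.5.* Lemma 3.3 with $\rho=\infty$ gives $\mathcal L\ge\frac\mu2d^2$. Comparing with (2) at $\mathbf w_0$ shows that $\mu\le\beta$, so $\mu\eta\le1$.

Put $L_t=q^{2t}L_0$ and $A=\mu^2/(2\beta^2\tau^2)$. The choices of $C_0$, $\eta$ and $T$ give, respectively,

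$$(\tau C_t)^2=\mu L_t/A,\qquad\beta\eta p\le A/2,\qquad A\ge18\Lambda.$$

Condition on a value of $\mathbf w_t$ with $\mathcal L(\mathbf w_t)\le L_t$. By (3), every sample gradient has norm at most $\beta\sqrt{2L_t/\mu}=C_t$, so nothing is clipped. By Lemma 3.2, the variable $Q=Q_{\beta\eta}(\nabla\mathcal L(\mathbf w_t),\mathbf z_t)$ is at most $A$, except with probability $\delta_c/T$. When $Q\le A$, Lemma 3.1 and the PL condition give

$$\mathcal L(\mathbf w_{t+1})\le(1-\mu\eta)\mathcal L(\mathbf w_t)+\frac{\mu\eta}2\cdot\frac QA\,L_t\le\Big(1-\frac{\mu\eta}2\Big)L_t=L_{t+1}.$$

The bound $\mathcal L(\mathbf w_t)\le L_t$ holds at $t=0$. Summing over the first step at which it could fail shows that it holds for all $t\le T$ with probability at least $1-\delta_c$.

Finally, $q^{2T}\le e^{-\mu\eta T/2}$, and

$$\frac{\mu\eta T}2=\min\Big\{\frac{\mu T}{2\beta},\ \frac{\mu^3n^2\epsilon^2}{256\,\beta^3k^2\ln(1/\delta)}\Big\}.$$

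Since $p\le k^2\le2p+4\Lambda$, this is $\tilde\Theta(n^2\epsilon^2/p)$ when $T=\tilde\Theta(n^2\epsilon^2)$. □

## B PROOF OF THEOREM 4.3

### B.1 Deterministic Estimates

*Proof of Lemma 4.2.* By convexity of the square,

$$\|\mathbf v-\xi_\parallel\|^2\le\Big((1-\lambda)r+\lambda\cdot\frac{\|\xi_\parallel\|}\lambda\Big)^2\le(1-\lambda)r^2+\frac{\|\xi_\parallel\|^2}\lambda.$$

Adding $\|\xi_\perp\|^2$ gives the first claim. The second follows from $\lambda\le1$. □

Lemma 3.1 with step size $1/\beta$ and $\xi=0$, together with $\mathcal L\ge0$, gives $\|\nabla\mathcal L\|^2\le2\beta\mathcal L$. Comparing with PL\* at $\mathbf w_0$ yields $\alpha\le\beta/2$.

Write $\mathbf v(\mathbf w)=\mathbf w-\bar{\mathbf w}-\eta\nabla\mathcal L(\mathbf w)$. If $\mathbf w\in\mathcal B_R(\mathbf w_0)$ and $\mathcal L(\mathbf w)\ge\alpha d(\mathbf w)^2$, then Aiming gives

$$\|\mathbf v(\mathbf w)\|^2\le d(\mathbf w)^2-2\eta(\theta-\beta\eta)\mathcal L(\mathbf w)\le(1-2\gamma)\,d(\mathbf w)^2.\tag{B.1}$$

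### B.2 Hyperparameter Calibration

Put $r_t=C_t/\beta$ and $A=\nu^2/(2\tau^2)$. The condition on $T$ says $A\ge18\Lambda$. The choice of $\eta$ gives $4\beta\eta\tau^2p\le\theta\alpha/(2\beta)\le\nu$, which means $\gamma p\le A/2$. It also gives

$$\frac\gamma2\le\frac{\eta\theta\alpha}2=(\beta\eta)^2\max\Big\{\frac\alpha\beta,\,4\tau^2k^2\Big\}\le(\beta\eta)^2(1+2\tau k)^2.$$

Since $K/n=\tau k$, the condition on $R$ implies

$$(1-q)R\ge\big(\beta\eta+\sqrt{\gamma/2}\big)r_0.\tag{B.2}$$

As $\sqrt{\gamma/2}=\sqrt{1-q^2}\ge1-q$, we get $R\ge r_0$. Lemma 3.3 gives

$$\alpha\min\{R,d(\mathbf w_0)\}^2\le\mathcal L(\mathbf w_0)\le\alpha r_0^2/2.\tag{B.3}$$

Because $R>r_0/\sqrt2$, the minimum is $d(\mathbf w_0)$. Thus $0<d(\mathbf w_0)\le r_0$ and (B.1) applies at $\mathbf w_0$, which forces $\gamma\le1/2$.

### B.3 No Clipping and Bounded Trajectory

We show that, with probability at least $1-\delta_c$, all $t\le T$ satisfy

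$$d(\mathbf w_t)\le r_t,\qquad\|\mathbf w_t-\mathbf w_0\|\le(1-q^t)R.\tag{B.4}$$

This holds at $t=0$. Condition on a value of $\mathbf w_t$ satisfying (B.4). By (3), nothing is clipped.

The ball $\mathcal B_{q^tR}(\mathbf w_t)$ lies in $\mathcal B_R(\mathbf w_0)$, and its radius is at least $r_t\ge d(\mathbf w_t)$. Lemma 3.3 therefore gives $\mathcal L(\mathbf w_t)\ge\alpha d(\mathbf w_t)^2$. By (B.1), the vector $\mathbf v=\mathbf v(\mathbf w_t)$ satisfies

$$\|\mathbf v\|\le\sqrt{1-2\gamma}\;r_t\le(1-\gamma)r_t.\tag{B.5}$$

By Lemma 3.2, $Q_\gamma(\mathbf v,\mathbf z_t)\le A$ except with probability $\delta_c/T$. Since $\eta\xi_t=(\gamma\tau/\nu)r_t\mathbf z_t$, this event says that $Q_\gamma(\mathbf v,\eta\xi_t)/\gamma\le\gamma r_t^2/2$. On it, Lemma 4.2 and (B.2) give

$$d(\mathbf w_{t+1})^2\le\|\mathbf v-\eta\xi_t\|^2\le(1-\gamma)r_t^2+\tfrac\gamma2r_t^2=r_{t+1}^2,$$

$$\|\mathbf w_{t+1}-\mathbf w_t\|\le\big(\beta\eta+\sqrt{\gamma/2}\big)r_t\le(q^t-q^{t+1})R.$$

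So (B.4) holds at $t+1$. Summing over the first failure proves the claim.

By (2) and (B.4), $\mathcal L(\mathbf w_t)\le\frac\beta2r_t^2=\frac\beta\alpha q^{2t}L_0$. Moreover, $q^{2T}\le e^{-\beta\nu\eta T/2}$, and

$$\eta T=\min\Big\{\frac{\theta T}{2\beta},\ \frac{\theta\alpha n^2\epsilon^2}{256\,\beta^2k^2\ln(1/\delta)}\Big\}.$$

This is $\tilde\Theta(n^2\epsilon^2/p)$ for $T=\tilde\Theta(n^2\epsilon^2)$, which proves (9). □

## C PROOF OF THEOREM 5.2

### C.1 Bounding the Sampling Error

*Proof of Lemma 5.1.* Let $F(\mathbf s)=\cosh\|\mathbf s\|$. This function is smooth. The eigenvalues of its Hessian are $\cosh\|\mathbf s\|$ and $\sinh\|\mathbf s\|/\|\mathbf s\|$, both at most $F(\mathbf s)$. Also, $F(\mathbf s+\mathbf y)\le e^{\|\mathbf y\|}F(\mathbf s)$. For $\|\mathbf y\|\le1/2$, Taylor's formula therefore gives

$$F(\mathbf s+\mathbf y)\le F(\mathbf s)+\langle\nabla F(\mathbf s),\mathbf y\rangle+\|\mathbf y\|^2F(\mathbf s).$$

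The vectors $\mathbf y_i=\frac x{2C}(I_i-B_s/n)\mathbf g_i$ are independent and centered. They have norm at most $1/2$, and $\sum_i\mathbb E\|\mathbf y_i\|^2\le x^2B_s/4$. Adding them one at a time yields

$$\mathbb E\,F\Big(\sum_i\mathbf y_i\Big)\le\prod_i\big(1+\mathbb E\|\mathbf y_i\|^2\big)\le e^{x^2B_s/4}.$$

If $\|\mathbf e\|>xC$, then $F(\sum_i\mathbf y_i)>\frac12e^{x^2B_s/2}$. Markov's inequality completes the proof. □

### C.2 Hyperparameter Calibration

The estimates of Appendix B.1 still apply. We reserve a quarter of the contraction for the sampling error, and put

$$r_t=C_t/\beta,\qquad\lambda=3\gamma/4,\qquad A=3\nu^2/(16\tau^2).$$

The condition on $T$ says $A\ge18\Lambda$. The choice of $\eta$ gives $8\beta\eta\tau^2p\le\nu$, which means $\lambda p\le A/2$. Since $\alpha\le\beta/2$, it also gives

$$\frac\gamma4\le\frac{\eta\theta\alpha}4=(\beta\eta)^2\max\Big\{\frac\alpha{2\beta},\,4\tau^2k^2\Big\}\le(\beta\eta)^2\big(\tfrac12+2\tau k\big)^2.$$

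Since $K/B_s=\tau k$, the condition on $R$ implies

$$(1-q)R\ge\big(\tfrac32\beta\eta+\tfrac12\sqrt\gamma\big)r_0.\tag{C.1}$$

As $\frac12\sqrt\gamma=\sqrt{(1-q^2)/2}>(1-q)/\sqrt2$, we have $R>r_0/\sqrt2$. Exactly as before, (B.3) gives $d(\mathbf w_0)\le r_0$, $\mathcal L(\mathbf w_0)\ge\alpha d(\mathbf w_0)^2$ and $\gamma\le1/2$. Now $\frac12\sqrt\gamma\ge\gamma/2\ge1-q$, so (C.1) yields $R\ge r_0$.

Finally, $\nu\le\theta\alpha/\beta\le1$, because Aiming and (3) give

$$\theta\alpha\,d(\mathbf w_0)^2\le\langle\nabla\mathcal L(\mathbf w_0),\mathbf w_0-\bar{\mathbf w}_0\rangle\le\beta\,d(\mathbf w_0)^2.$$

### C.3 The Induction

We prove (B.4) again; it holds at $t=0$. Condition on a value of $\mathbf w_t$ satisfying it. As in Appendix B.3, nothing is clipped and (B.5) holds. The batch gradient is $\nabla\mathcal L(\mathbf w_t)+\mathbf e$, with $\mathbf e$ as in Lemma 5.1 for $\mathbf g_i=\nabla\ell_i(\mathbf w_t)$ and $C=C_t$.

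That lemma with $x=\nu/4$ gives $\eta\|\mathbf e\|\le\gamma r_t/4$, except with probability $\delta_s/T$. Condition on such a batch. Then $\mathbf v'=\mathbf v-\eta\mathbf e$ satisfies $\|\mathbf v'\|\le(1-\lambda)r_t$.

By Lemma 3.2, $Q_\lambda(\mathbf v',\mathbf z_t)\le A$ except with probability $\delta_c/T$. This event says that $Q_\lambda(\mathbf v',\eta\xi_t)/\lambda\le\gamma r_t^2/4$. On it, Lemma 4.2 and (C.1) give

$$d(\mathbf w_{t+1})^2\le\|\mathbf v'-\eta\xi_t\|^2\le\big(1-\tfrac{3\gamma}4+\tfrac\gamma4\big)r_t^2=r_{t+1}^2,$$

$$\|\mathbf w_{t+1}-\mathbf w_t\|\le\big((1+\tfrac\nu4)\beta\eta+\tfrac12\sqrt\gamma\big)r_t\le(q^t-q^{t+1})R.$$

Summing over the first failure shows that (B.4) holds for all $t\le T$ with probability at least $1-\delta_c-\delta_s$. The risk bounds follow as at the end of Appendix B.3, with $288(e-1)$ in place of $256$. □
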